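\documentclass[a4paper, 11pt]{article}

\usepackage{amsmath, amsthm, amssymb}

\theoremstyle{definition}
  \newtheorem{defn}{Definition}[section]
  \newtheorem{example}{Example}
  \newtheorem{remark}{Remark}

\theoremstyle{plain}
  \newtheorem{theo}[defn]{Theorem}
  \newtheorem{lemma}[defn]{Lemma}
  \newtheorem{cor}[defn]{Corollary}

\DeclareMathOperator{\tp}{tp}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nr}{nr}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\gauss}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_q}

\begin{document}

\title{Sphere packing with submodules of arbitrary type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

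\begin{abstract}
In \cite{KS}, Kendziorra and Schmidt proved a family of sphere packing bounds
for codes which consist of submodules of $R^N$ of one isomorphism type, where
$R$ is a finite chain ring. In this paper we give matching codes for every type
and every minimum distance. Over $\FF_q[t]/(t^s)$ they attain the best bound of
the family up to a factor which is less than $42$ and tends to $1$ as
$q\to\infty$, uniformly in all other parameters, and they can be decoded in
polynomial time. Over $\ZZ_{p^s}$ they attain it up to a factor which depends
only on $N$. Moreover, over every finite commutative chain ring, spheres are the
largest constant type sets of a given diameter, again up to a factor less than
$42$.
\end{abstract}

\begin{flushleft}
\begin{small}2020 \textit{Mathematics Subject Classification:} 94B65, 06C05,
05D05, 16H10, 20K27.\end{small}\end{flushleft}

\section{Introduction}

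In random network coding the vertices of a network forward random linear
combinations of the packets they receive. What survives such a transmission is
the span of the packets. K\"otter and Kschischang \cite{KK} therefore took
subspaces of $\FF_q^N$ as codewords. For every dimension and every minimum
distance they constructed efficiently decodable codes whose size is within a
factor $4$ of the optimum.

Kendziorra and Schmidt \cite{KS} carried this model over to modular lattices.
Motivated by the success of codes over $\ZZ_4$, they concentrated on the
submodule lattice of $R^N$ for chain rings such as $R=\ZZ_{p^s}$. Here the
dimension of a codeword is replaced by its type, which is a partition $\mu$. For
codes of type $\mu$ and minimum distance $2r+2$ they obtained one sphere packing
bound for each partition $\varphi$, by intersecting the spheres of radius $r$
with the set of submodules of type $\varphi$. Codes and algorithms were left to
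later work. This raises three questions. Which $\varphi$ should be used? Can the
resulting bound be reached? Does a ring like $\ZZ_4$ admit substantially larger
codes than $\FF_2[t]/(t^2)$? The sphere covering bound of \cite{KS} does not
decide them, since already for subspaces it can miss the optimum by a power of
$q$.

The closest earlier work is by Gorla and Ravagnani \cite{GR}. They study the
same metric over finite principal ideal rings, and over chain rings they
construct asymptotically optimal codes of the largest possible minimum distance.
Stanojkovski \cite{St} considers submodule codes for a different metric. The
optimal matrix codes over rings in \cite{KM,MPP} measure a module by its number
of generators instead of its length, and \cite{FNKS} treats random instead of
worst case errors. We know of no earlier matching bounds for arbitrary types and
distances.

In this paper we give such bounds. Let $R$ be a finite commutative chain ring of
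length $s$ with residue field $\FF_q$. Let $A(\mu,r)$ be the largest size of a
code of type $\mu$ in $R^N$ with minimum distance at least $2r+2$, and let
$B(\mu,r)$ be the smallest of the sphere packing bounds of \cite{KS}. Put
$\gamma=\prod_{i\geq1}(1-q^{-i})$, so that $\gamma^{-3}<42$ and $\gamma\to1$ as
$q\to\infty$. We define an explicit number $P(\mu,r)$ by rounding the shortest
and the longest columns of the Ferrers diagram of $\mu$, and we prove for all
$N,s,\mu$ and $r$ that
\begin{displaymath}
  \rho\,\gamma^3\,P(\mu,r)\leq A(\mu,r)\leq B(\mu,r)\leq P(\mu,r),
\end{displaymath}
where $\rho=1$ for $R=\FF_q[t]/(t^s)$ and $\rho=(15N)^{-N^2/2}$ for
$R=\ZZ_{p^s}$ (Theorem \ref{main}). The number $P(\mu,r)$ is the same for all
rings with the same $q$ and $s$. So none of these rings improves on
$\FF_q[t]/(t^s)$ by more than the factor $\gamma^{-3}$. Over $\FF_q[t]/(t^s)$
our codes can be decoded up to distance $r$ in polynomial time (Theorem
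\ref{decoding}).

We also solve the opposite extremal problem up to the factor $\gamma^{-3}$, and
here for every $R$. A set of submodules of type $\mu$ with diameter at most $2r$
has at most $\gamma^{-3}$ times as many elements as the largest such set cut out
by a sphere of radius $r$ (Theorem \ref{diametric}). For subspaces the exact
answer is the theorem of Frankl and Wilson \cite{FW}. For Erd\H{o}s--Ko--Rado
theorems over rings see \cite{Guo,LRR}.

The main step is a reduction of all types and distances to one problem, namely
to find many square matrices whose differences have determinants of small
valuation. The tools for this matrix problem are known. In positive
characteristic we use skew polynomials, as in the codes of Delsarte and
Gabidulin \cite{De78,Ga} and in their extensions by Mart\'inez-Pe\~nas
\cite{MP18,MP26}. In characteristic zero we use maximal orders in division
algebras, as in space-time coding \cite{VHO} and in codes from number fields
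\cite{Le,MO}. The decoder adapts the interpolation method of \cite{KK}, and the
diametric bound uses Delsarte's linear programming method \cite{De73}.

We treat only free ambient modules over commutative rings. Over $\ZZ_{p^s}$ we
give no decoder, and our lower bound is useful only if $p^s$ is large in terms
of $N$. In particular, we do not determine the size of optimal codes over
$\ZZ_4$ for $N\to\infty$.

The paper is organized as follows. Chapter \ref{preliminaries} fixes the
notation and defines $P(\mu,r)$. Chapter \ref{determinant} deals with the matrix
problem. In chapter \ref{construction} we turn matrices into submodules of a
prescribed type and describe the decoder. The bounds are derived in chapter
\ref{bounds}.

\section{Preliminaries}\label{preliminaries}

For modules over chain rings we refer to \cite{HL}. Our notation for lattices
and spheres follows \cite{KS}.

\subsection{Chain rings and submodule lattices}

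Let $K$ be $\FF_q((t))$ or a finite extension of $\QQ_p$. We denote its ring of
integers by $\OO$, a prime element by $\pi$, the residue field by $\FF_q$ and
the valuation by $v$, where $v(\pi)=1$ and $v(0)=\infty$. Throughout,
$R=\OO/\pi^s\OO$ with $s\geq1$. Every finite commutative chain ring has this
form. The fields $\FF_q((t))$ and $\QQ_p$ give $\FF_q[t]/(t^s)$ and $\ZZ_{p^s}$.

Put $T=K/\OO$ and $T_j=\pi^{-j}\OO/\OO$. We identify $R^N$ with $T_s^N$ and
write $L$ for its submodule lattice. The \textit{height} $h(U)$ of a finite
$\OO$-module $U$ is its length, so $|U|=q^{h(U)}$. The metric on $L$ is
\begin{displaymath}
  d(U,V)=h(U)+h(V)-2h(U\cap V)=2h(U+V)-h(U)-h(V).
\end{displaymath}
The module $T$ is injective, and every finite $\OO$-module $W$ satisfies
\begin{equation}\label{hom}
  |\Hom_\OO(W,T^m)|=q^{m\,h(W)}.
\end{equation}
A matrix $X\in M_m(\OO)$ acts on $T^m$. By the Smith normal form its kernel is
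infinite if $\det X=0$. Otherwise the kernel is isomorphic to $\OO^m/X\OO^m$ and
has height $v(\det X)$. We write $\vol$ for the Haar measure on $M_m(\OO)$ of
total mass one.

\subsection{Partitions and types}

A module $U\cong T_{\mu_1}\oplus\dots\oplus T_{\mu_N}$ with
$\mu_1\geq\dots\geq\mu_N\geq0$ has \textit{type} $\tp(U)=\mu$ and height
$|\mu|=\sum\mu_i$. Partitions are ordered componentwise. The $j$-th
\textit{column} of $\mu$ has length $\mu'_j=|\{i\mid\mu_i\geq j\}|$. If
$U[\pi^j]$ is the kernel of $\pi^j$ on $U$, then $\mu'_j$ is the dimension of
$U[\pi^j]/U[\pi^{j-1}]$. For $\mu\leq(s^N)$ let $L_\mu$ be the set of elements
of $L$ of type $\mu$. The group $\GL_N(R)$ acts on $L$ by isometries and is
transitive on each $L_\mu$. The \textit{duality} $U\mapsto U^\perp$ of $R^N$ is
an order reversing isometry. It maps $L_\mu$ onto $L_{(s^N)-\mu}$, where
$(s^N)-\mu=(s-\mu_N,\dots,s-\mu_1)$ has the column lengths
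$N-\mu'_s,\dots,N-\mu'_1$.

Let $[n]=\prod_{i=1}^n(1-q^{-i})$. Then $\gamma\leq[n]\leq1$ and
$[x][y]\leq[x+y]\leq[x]$, and the Gaussian coefficients are
$\gauss{x+y}{x}=q^{xy}[x+y]/([x][y])$. A module of type $\zeta$ has
\begin{equation}\label{alpha}
  \alpha(\zeta,\eta)=\prod_{j\geq1}q^{\eta'_{j+1}(\zeta'_j-\eta'_j)}
  \gauss{\zeta'_j-\eta'_{j+1}}{\eta'_j-\eta'_{j+1}}
\end{equation}
submodules of type $\eta$ if $\eta\leq\zeta$, and $\alpha(\zeta,\eta)=0$
otherwise (see \cite{Bu,HL}). This number depends on the ring only through $q$.
With $\eta'_0=N$ and $\eta'_{s+1}=0$ we get in particular
\begin{equation}\label{count}
  |L_\eta|=q^{\sum_{j=1}^s\eta'_j(N-\eta'_j)}\,
  \frac{[N]}{\prod_{j=0}^s[\eta'_j-\eta'_{j+1}]}.
\end{equation}

\subsection{Codes and spheres}

A \textit{constant type code} is a subset of some $L_\mu$. Distances in $L_\mu$
are even. For an integer $r\geq0$ let $A(\mu,r)$ be the largest size of a subset
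of $L_\mu$ in which distinct elements have distance at least $2r+2$. For
$U\in L$ put
\begin{displaymath}
  S(U,r,\varphi)=\{V\in L_\varphi\mid d(U,V)\leq r\}.
\end{displaymath}
The size of this set depends on $U$ only through its type, and the sets which
belong to distinct codewords are disjoint. This gives the sphere packing bound
of \cite[Corollary 5.6]{KS},
\begin{equation}\label{packing}
  A(\mu,r)\leq B(\mu,r):=\min_\varphi\frac{|L_\varphi|}{|S(U,r,\varphi)|},
\end{equation}
where $U\in L_\mu$ and $\varphi$ runs over the types with
$S(U,r,\varphi)\neq\emptyset$.

\subsection{Rounding a type}\label{rounding}

Fix $\mu\leq(s^N)$ and $r\geq0$. For $1\leq j\leq s$ write $c_j=\mu'_j$ and
$w_j=\min\{c_j,N-c_j\}$. So $w_j$ is the cost of rounding the $j$-th column to
length $0$ or $N$. Let $w(\mu)=\sum w_j$.

Suppose that $r<w(\mu)$. We round the cheapest columns as long as the budget $r$
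allows it. More precisely, start with $b=0$, $a=s$ and $r_0=r$, and let always
\begin{displaymath}
  k=\min_{b<j\leq a}w_j=\min\{c_a,\,N-c_{b+1}\}.
\end{displaymath}
As long as $k\leq r_0$, subtract $k$ from $r_0$, and then decrease $a$ by one if
$k=c_a$ and increase $b$ by one otherwise. The inequalities
$0\leq r_0<\sum_{b<j\leq a}w_j$ are preserved, so the process stops with $b<a$.
From now on $a,b,k,r_0$ denote the final values, and we put
\begin{displaymath}
  m=N-k,\qquad n=N-2k.
\end{displaymath}
Then $0\leq r_0<k\leq m<N$. Since $k$ never decreases during the process, we
have
\begin{equation}\label{columns}
  c_j\geq m\ \text{ for }j\leq b,\qquad k\leq c_j\leq m\ \text{ for }b<j\leq a,
  \qquad c_j\leq k\ \text{ for }j>a.
\end{equation}
The budget has been divided as
\begin{equation}\label{budget}
  r=r_0+\sum_{j\leq b}(N-c_j)+\sum_{j>a}c_j.
\end{equation}

\begin{defn}
For $r<w(\mu)$ the \textit{rounded type} $\nu$ is given by $\nu'_j=N$ for
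$j\leq b$, $\nu'_j=c_j$ for $b<j\leq a$ and $\nu'_j=0$ for $j>a$. We define
\begin{displaymath}
  P(\mu,r)=q^{-r_0m}\,|L_\nu|\qquad\text{and}\qquad
  e(\mu,r)=\sum_{b<j\leq a}c_j(N-c_j)-r_0m.
\end{displaymath}
For $r\geq w(\mu)$ we put $P(\mu,r)=1$ and $e(\mu,r)=0$.
\end{defn}

There is a direct description of $e(\mu,r)$. Form a list which contains, for
each $j$, $w_j$ copies of the number $N-w_j$. By (\ref{columns}) and
(\ref{budget}), $e(\mu,r)$ is the sum of the entries which remain when the $r$
largest ones are deleted.

For $r<w(\mu)$ let $\Pi=\prod_{b<j<a}[c_j-c_{j+1}]^{-1}$. Equation (\ref{count})
gives
\begin{equation}\label{sizeP}
  P(\mu,r)=q^{e(\mu,r)}\,\Pi\,\frac{[N]}{[N-c_{b+1}][c_a]}
  \leq\gamma^{-1}q^{e(\mu,r)}\,\Pi.
\end{equation}
In all cases it follows that
\begin{equation}\label{exponent}
  q^{e(\mu,r)}\leq P(\mu,r)\leq\gamma^{-s}q^{e(\mu,r)}.
\end{equation}

\begin{example}
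For free submodules of rank $l\leq N/2$ and $r<sl$ we get
$e((s^l),r)=(sl-r)(N-l)$. For $s=1$ this is the exponent of the codes in
\cite{KK}.
\end{example}

\begin{example}\label{incomparable}
Let $N=s=4$, $\mu=(4,3,1)$ and $r=2$. The column lengths $3,2,2,1$ are rounded
to $4,2,2,0$. Hence $\nu=(3,3,1,1)$, $r_0=0$, $e(\mu,r)=8$ and
$P(\mu,r)=q^4\gauss42$.
\end{example}

\section{Determinant codes}\label{determinant}

In this chapter $m$ and $\kappa$ are arbitrary positive integers.

\begin{defn}
A set $\mathcal X\subseteq M_m(\OO)$ is a \textit{determinant code of level
$\kappa$} if $v(\det(X-X'))<\kappa$ for all distinct $X,X'\in\mathcal X$. It is
a \textit{determinant anticode of level $\kappa$} if $v(\det(X-X'))\geq\kappa$
for all $X,X'\in\mathcal X$.
\end{defn}

The elements of a determinant code are distinct modulo $\pi^\kappa$, so the code
is finite. We will prove the following two theorems.

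\begin{theo}\label{detcodes}
There is a constant $\rho_m>0$, depending only on $K$ and $m$, such that for
every $\kappa$ there is a determinant code of level $\kappa$ with at least
$\rho_m\,q^{m\kappa}$ elements. One can take $\rho_m=1$ for $K=\FF_q((t))$ and
$\rho_m=(15m)^{-m^2/2}$ for $K=\QQ_p$.
\end{theo}

\begin{theo}\label{detanticodes}
For every $K$, a measurable determinant anticode of level $\kappa$ has volume at
most $q^{-m\kappa}$.
\end{theo}

\subsection{Skew polynomials}\label{skew}

Let $K=\FF_q((t))$ and $E=\FF_{q^m}$. A basis of $E$ over $\FF_q$ identifies
$\OO^m$ with $E[[t]]$ and $T^m$ with $E((t))/E[[t]]$. Let $\sigma$ raise the
coefficients of a series to the $q$-th power, and fix $\xi\in E$ of trace $1$
over $\FF_q$. The skew polynomial ring $E[\tau]$ is defined by $\tau x=x^q\tau$
for $x\in E$. It has no zero divisors and admits division with remainder. We let
$E$ act by multiplication and $\tau$ as $(1+\xi t)\sigma$. This defines a ring
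homomorphism $E[\tau]\to M_m(\OO)$.

The next lemma is a version with multiplicities of the classical bound for the
roots of a linearized polynomial. Multiplicities of zeros of skew polynomials
are also used in \cite{MP26}, for a different metric.

\begin{lemma}\label{roots}
If a nonzero $f\in E[\tau]$ vanishes on a finite submodule $W$ of $T^m$, then
$h(W)\leq\deg f$.
\end{lemma}

\begin{proof}
Choose $j$ with $W\leq T_j^m$, and consider the image of $E[\tau]$ in
$\End_\OO(T_j^m)=M_m(\OO/t^j\OO)$. The element $\tau^m-1$ acts as the scalar
\begin{displaymath}
  \prod_{i=0}^{m-1}(1+\xi^{q^i}t)-1\in t+t^2\OO,
\end{displaymath}
whose powers span $\OO/t^j\OO$ over $\FF_q$. So the image contains all scalars.
Hence it contains the multiplications by all elements of $E[[t]]$, and therefore
also $\sigma$. The maps $x\sigma^i$ with $x\in E$ span $\End_{\FF_q}(E)$, so the
image is all of $\End_\OO(T_j^m)$.

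Since $T^m$ is injective, every homomorphism $W\to T^m$ extends to $T_j^m$, and
the extension has its values in $T_j^m$. Thus the restriction map
$E[\tau]\to\Hom_\OO(W,T^m)$ is surjective. By (\ref{hom}) its kernel has index
$q^{m\,h(W)}$. This kernel contains the left ideal $E[\tau]f$, which has index
$q^{m\deg f}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{detcodes} in positive characteristic]
By Lemma \ref{roots} the kernel of a nonzero $f$ on $T^m$ is finite, and
$v(\det f)\leq\deg f$. In particular, distinct skew polynomials give distinct
matrices. Hence the additive group
\begin{displaymath}
  \mathcal X_\kappa=\{f\in E[\tau]\mid\deg f<\kappa\}
\end{displaymath}
is a determinant code of level $\kappa$ with $q^{m\kappa}$ elements.
\end{proof}

\subsection{Division algebras}

We need the following facts from \cite[\S\S10, 11, 17, 25, 32]{Re}. For a number
field $F$ and two distinct finite places of $F$ there is a central division
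algebra $D$ of dimension $m^2$ over $F$ which has the Hasse invariants $1/m$ and
$-1/m$ at these places and splits at all other places. Let $\Lambda$ be a
maximal order in $D$. The reduced norm $\nr(x)$ of a nonzero $x\in\Lambda$ is a
nonzero integer of $F$. At a finite place where $D$ splits, the completion of
$\Lambda$ is isomorphic to the ring of $m\times m$ matrices over the local
integers, and $\nr$ becomes the determinant. If $F=\QQ$ and the two places are
the primes $\ell_1,\ell_2$, then the reduced trace form on $\Lambda$ has
discriminant $\pm(\ell_1\ell_2)^{m(m-1)}$.

\begin{proof}[Proof of Theorem \ref{detcodes} in characteristic zero]
First let $K=\QQ_p$. Take $F=\QQ$ and distinct primes
$\ell_1,\ell_2\in\{2,3,5\}\setminus\{p\}$. Then $\Lambda$ embeds into
$M_m(\OO)$, and also as a discrete subgroup of full rank into
$D\otimes\mathbb R\cong M_m(\mathbb R)$. In both embeddings $\nr$ is the
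determinant. The form $\tr(XY)$ has discriminant $\pm1$ on the standard basis of
$M_m(\mathbb R)$, so the covolume of $\Lambda$ is
$(\ell_1\ell_2)^{m(m-1)/2}\leq15^{m^2/2}$.

Put $\varepsilon=p^{\kappa/m}/\sqrt m$. By averaging, some translate of the cube
$[0,\varepsilon)^{m\times m}$ contains at least
\begin{displaymath}
  \varepsilon^{m^2}15^{-m^2/2}=(15m)^{-m^2/2}p^{m\kappa}
\end{displaymath}
elements of $\Lambda$. If $x$ is the difference of two distinct ones, then
Hadamard's inequality gives $0<|\nr(x)|<(\varepsilon\sqrt m)^m=p^\kappa$. So
$p^\kappa$ does not divide $\nr(x)$, and these elements form a determinant code
of level $\kappa$ in $M_m(\OO)$.

In general, $K$ is by Krasner's lemma the completion of a number field $F$, say
of degree $g$. Choose $D$ so that it splits at the corresponding place, and fix
a $\ZZ$-basis of $\Lambda$. Then $N_{F/\QQ}(\nr(x))$ is a form of degree $gm$ in
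the $gm^2$ coordinates of $x$. So there is a constant $C$ with
\begin{displaymath}
  q^{v(\nr(x))}\leq|N_{F/\QQ}(\nr(x))|\leq C\,\|x\|_\infty^{gm}
\end{displaymath}
for all nonzero $x\in\Lambda$. Define $\varepsilon>0$ by
$C\varepsilon^{gm}=q^\kappa$. The elements of $\Lambda$ with all coordinates in
$[0,\varepsilon)$ form a determinant code of level $\kappa$, and there are at
least $\varepsilon^{gm^2}=C^{-m}q^{m\kappa}$ of them.
\end{proof}

\subsection{Anticodes}

In positive characteristic Theorem \ref{detanticodes} holds because the
translates of an anticode by the elements of $\mathcal X_\kappa$ are disjoint.
For other fields we have no code of this size. But the distance distribution of
$\mathcal X_\kappa$ can still be used.

\begin{proof}[Proof of Theorem \ref{detanticodes}]
Let $\bar R=\OO/\pi^\kappa\OO$, $G=M_m(\bar R)$ and $\lambda=(\kappa^m)$. A
matrix over $\OO$ has a determinant of valuation at least $\kappa$ if and only
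if its kernel on $\bar R^m$ has height at least $\kappa$. Call a function on $G$
\textit{radial} if its value at $X$ depends only on $\tp(\ker X)$. By the Smith
normal form this means that it is invariant under $X\mapsto gXg'$ for
$g,g'\in\GL_m(\bar R)$. We regard radial functions as functions on the
partitions $\zeta\leq\lambda$. The matrix $(\alpha(\zeta,\eta))$ is
unitriangular, so the functions
\begin{displaymath}
  f_\eta(X)=\alpha(\tp(\ker X),\eta),\qquad\eta\leq\lambda,
\end{displaymath}
form a basis of the space of radial functions.

Fix an additive character $\psi$ of $\bar R$ which is nontrivial on the minimal
ideal, and put $\hat f(Z)=\sum_{X\in G}f(X)\psi(\tr(XZ))$. For $W\leq\bar R^m$
the subgroup $\{X\mid XW=0\}$ has index $|W|^m$ in $G$. Its annihilator contains
$\{Z\mid\im Z\leq W\}$ and is equal to this group, since both have $|W|^m$
elements. Now $f_\eta$ is the sum of the indicator functions of these subgroups
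over all $W$ of type $\eta$. By duality (cf.\ \cite[Theorem 4.2]{KS}) the number
of such $W$ containing $\im Z$ is $\alpha(\lambda-\tp(\im Z),\lambda-\eta)$, and
$\lambda-\tp(\im Z)=\tp(\ker Z)$. Therefore
\begin{displaymath}
  \hat f_\eta=|G|\,q^{-m|\eta|}f_{\lambda-\eta}.
\end{displaymath}
Together with (\ref{alpha}) this shows that the Fourier transform of radial
functions is the same linear map for all $K$ with residue field $\FF_q$.

For $K=\FF_q((t))$ the group $\mathcal X_\kappa$ embeds into $G$. Let $\phi$ be
the average of the indicator functions of the subgroups $g\mathcal X_\kappa g'$.
Then $\phi$ is radial, $\phi(0)=1$, and $\phi(X)=0$ if $X\neq0$ and
$h(\ker X)\geq\kappa$. The indicator function of a subgroup has a nonnegative
Fourier transform, so $\hat\phi\geq0$. Also $\hat\phi(0)=q^{m\kappa}$. By the
previous paragraph, the same function on partitions has all these properties for
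every $K$.

Let $Y\subseteq G$ be the reduction of a determinant anticode of level $\kappa$.
Then
\begin{displaymath}
  |Y|=\sum_{X,X'\in Y}\phi(X-X')
  =\frac1{|G|}\sum_{Z\in G}\hat\phi(Z)\,|\hat1_Y(Z)|^2
  \geq\frac{q^{m\kappa}|Y|^2}{|G|}.
\end{displaymath}
So the anticode has volume at most $|Y|/|G|\leq q^{-m\kappa}$.
\end{proof}

\section{Constant type codes from determinant codes}\label{construction}

Let $\mu\leq(s^N)$ and $r<w(\mu)$. We use the numbers $a,b,k,m,n,r_0$ of chapter
\ref{rounding} and put
\begin{displaymath}
  \kappa=\sum_{b<j\leq a}c_j-r_0.
\end{displaymath}
Note that $\kappa\geq k-r_0\geq1$.

\subsection{The construction}

The aim of this section is the following reduction, which holds for every $K$.

\begin{theo}\label{reduction}
There are a set $\Omega\subseteq M_m(\OO)$ and a map $\Omega\to L_\mu$,
$X\mapsto U(X)$, with the following properties.
\begin{enumerate}
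\item[(i)] Both the condition $X\in\Omega$ and the module $U(X)$ depend only on
$X$ modulo $\pi^{s+1}$.
\item[(ii)] If $X,X'\in\Omega$ and $v(\det(X-X'))<\kappa$, then
$d(U(X),U(X'))\geq2r+2$.
\item[(iii)] $q^{m\kappa}\vol(\Omega)\geq\gamma^3P(\mu,r)$.
\end{enumerate}
\end{theo}

We cut $\mu$ into its $k$ largest parts, its $n$ middle parts and its $k$
smallest parts. The outer parts will be built into the definition of $U(X)$. The
middle parts will come from the kernel of a block of $X$. Put
\begin{displaymath}
  I=T_{\mu_1}\oplus\dots\oplus T_{\mu_k},\qquad
  J=T_{\mu_{m+1}}\oplus\dots\oplus T_{\mu_N},\qquad
  Q=T_b^n\oplus J.
\end{displaymath}
Then $I,J\leq T^k$ and $Q\leq T^m$. By (\ref{columns}) the middle parts lie
between $b$ and $a$, and the partition $\theta=(\mu_{k+1}-b,\dots,\mu_m-b)$ has
the column lengths $c_j-k$ for $b<j\leq a$. Also
$h(J)=\sum_{j\leq b}(c_j-m)$. With (\ref{budget}) we obtain
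\begin{equation}\label{balance}
  |\mu|-r=\kappa+\sum_{j\leq b}(2c_j-N)=\kappa+nb+2h(J).
\end{equation}
Write $X\in M_m(\OO)$ as
\begin{displaymath}
  X=\begin{pmatrix}X_1&X_2\\X_3&X_4\end{pmatrix},
\end{displaymath}
where $X_2$ is an $n\times n$ block and $X_3$ is a $k\times k$ block. We define
\begin{displaymath}
  \Omega=\{X\mid\OO^n/X_2\OO^n\text{ is finite of type }\theta,\
  X_1\OO^k\subseteq X_2\OO^n\}.
\end{displaymath}
For $n=0$ this is all of $M_m(\OO)$. We write the elements of $T^N$ as $(x,y)$
with $x=(x_1,x_2)\in T^k\oplus T^n$ and $y\in T^k$. For $X\in\Omega$ let
\begin{displaymath}
  U(X)=\{(x,y)\in T^N\mid x_1\in I,\ Xx-(0,y)\in Q\},
\end{displaymath}
where $(0,y)\in T^n\oplus T^k=T^m$.

\begin{lemma}\label{type}
For $X\in\Omega$ we have $U(X)\in L_\mu$.
\end{lemma}

\begin{proof}
The matrix $Z=X_2^{-1}X_1$ has entries in $\OO$. The conditions which define
$U(X)$ are
\begin{displaymath}
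  x_1\in I,\qquad\pi^bX_2(x_2+Zx_1)=0,\qquad y-X_3x_1-X_4x_2\in J.
\end{displaymath}
So the automorphism $(x_1,x_2,y)\mapsto(x_1,\,x_2+Zx_1,\,y-X_3x_1-X_4x_2)$ of
$T^N$ maps $U(X)$ onto $I\oplus\ker(\pi^bX_2)\oplus J$. The middle summand has
type $(\theta_1+b,\dots,\theta_n+b)=(\mu_{k+1},\dots,\mu_m)$. Hence $U(X)$ has
type $\mu$. In particular it is annihilated by $\pi^s$ and lies in $T_s^N$.
\end{proof}

\begin{lemma}\label{intersection}
For $X,X'\in\Omega$ we have
\begin{displaymath}
  h(U(X)\cap U(X'))\leq v(\det(X-X'))+nb+2h(J).
\end{displaymath}
\end{lemma}

\begin{proof}
On $U(X)\cap U(X')$ the projection $(x,y)\mapsto x$ has the kernel $0\oplus J$.
Every $x$ in its image satisfies $(X-X')x\in Q$. So the image has height at most
$v(\det(X-X'))+h(Q)$, and $h(Q)=nb+h(J)$.
\end{proof}

\begin{lemma}\label{volume}
We have $q^{m\kappa}\vol(\Omega)\geq\gamma^2q^{e(\mu,r)}\,\Pi$.
\end{lemma}

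\begin{proof}
Fix a submodule $\Gamma$ of $\OO^n$ whose quotient has type $\theta$, and a
square matrix $Y$ with $Y\OO^n=\Gamma$. The blocks $X_2$ with $X_2\OO^n=\Gamma$
form the set $Y\GL_n(\OO)$, which has volume $q^{-n|\theta|}[n]$ in $M_n(\OO)$.
The blocks $X_1$ with all columns in $\Gamma$ have volume $q^{-k|\theta|}$. The
modules $\Gamma$ correspond to the submodules of $R^n$ of type $(s^n)-\theta$,
so by duality there are $\alpha((s^n),\theta)$ of them. Thus
\begin{displaymath}
  \vol(\Omega)=[n]\,q^{-m|\theta|}\,\alpha((s^n),\theta).
\end{displaymath}
Equation (\ref{count}), with $n$ in place of $N$, gives
\begin{displaymath}
  \alpha((s^n),\theta)\geq[n]\,\Pi\,q^{\sum_{b<j\leq a}(c_j-k)(m-c_j)}.
\end{displaymath}
Finally $\kappa-|\theta|=k(a-b)-r_0$ and $mk+(c_j-k)(m-c_j)=c_j(N-c_j)$, so
\begin{displaymath}
  m(\kappa-|\theta|)+\sum_{b<j\leq a}(c_j-k)(m-c_j)=e(\mu,r).
\end{displaymath}
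The claim follows from $[n]\geq\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{reduction}]
By Lemma \ref{type} the map has its values in $L_\mu$. Let $X\in\Omega$ and
$X'\equiv X$ modulo $\pi^{s+1}$. Since $\pi^sX_2^{-1}$ has entries in $\OO$, the
matrix $X_2^{-1}X_2'$ is congruent to the identity modulo $\pi$. Hence
$X_2'\OO^n=X_2\OO^n\supseteq\pi^s\OO^n$, and so $X'\in\Omega$. As $X$ and $X'$
agree on $T_s^m$, we get $U(X')=U(X)$. This proves (i).

If $v(\det(X-X'))<\kappa$, then Lemma \ref{intersection} and (\ref{balance})
give $h(U(X)\cap U(X'))\leq|\mu|-r-1$, which is (ii). Part (iii) follows from
Lemma \ref{volume} and (\ref{sizeP}).
\end{proof}

For a determinant code $\mathcal X$ of level $\kappa$ and a matrix
$X_0\in M_m(\OO)$ we now put
\begin{displaymath}
  \mathcal C(X_0,\mathcal X)=\{U(X)\mid X\in(X_0+\mathcal X)\cap\Omega\}.
\end{displaymath}
The usual averaging argument of Bassalygo and Elias provides a good translate.

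\begin{cor}\label{existence}
The code $\mathcal C(X_0,\mathcal X)\subseteq L_\mu$ has minimum distance at
least $2r+2$. The average of its size over $X_0$ is at least
$\gamma^3P(\mu,r)\,|\mathcal X|/q^{m\kappa}$.
\end{cor}

\begin{proof}
By Theorem \ref{reduction} (ii), distinct matrices in
$(X_0+\mathcal X)\cap\Omega$ give codewords at distance at least $2r+2$. The
average number of these matrices is $|\mathcal X|\vol(\Omega)$. Now apply (iii).
\end{proof}

\subsection{Decoding}

Let $R=\FF_q[t]/(t^s)$, and let $\mathcal X_\kappa$ be the determinant code of
chapter \ref{skew}. The code $\mathcal C(X_0,\mathcal X_\kappa)$ is specified by
$\mu$, $r$, the field $E$ with its basis, the element $\xi$ and the matrix $X_0$
modulo $t^{s+1}$. Submodules are given by bases over $\FF_q$.

\begin{theo}\label{decoding}
Let $V\in L$, and suppose that $d(U,V)\leq r$ for some
$U\in\mathcal C(X_0,\mathcal X_\kappa)$. Then $U$ can be computed from $V$ and
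the above data with a number of operations in $\FF_q$ which is polynomial in $N$
and $s$.
\end{theo}

\begin{proof}
Let $U=U(X_0+f)$ with $\deg f<\kappa$. Since $0\oplus J\leq U$, we may replace
$V$ by $V+(0\oplus J)$ without increasing $d(U,V)$. Compute
\begin{displaymath}
  Y=\{(x,\,(z,y)-X_0x)\mid(x,y)\in V,\ z\in T_b^n\}\leq T_s^m\oplus T_s^m.
\end{displaymath}
Then $h(Y)=h(V)+nb$, and $h(V)\geq|\mu|-r\geq\kappa$ by (\ref{balance}). So
$\delta=\lceil(h(Y)+\kappa)/2\rceil$ satisfies $\delta\geq\kappa$. Next compute
$G,H\in E[\tau]$, not both zero, with $\deg G<\delta$, $\deg H\leq\delta-\kappa$
and
\begin{displaymath}
  Gx=Hx'\qquad\text{for all }(x,x')\in Y.
\end{displaymath}
These are linear conditions over $\FF_q$. They have a nonzero solution, because
there are $q^{m(2\delta-\kappa+1)}$ pairs $(G,H)$ of these degrees and by
(\ref{hom}) only $q^{m\,h(Y)}$ homomorphisms $Y\to T^m$.

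Let $W$ be the image of $U\cap V$ under $(x,y)\mapsto x$. For $(x,y)\in U\cap V$
we have $(X_0+f)x=(z,y+y')$ with $z\in T_b^n$ and $y'\in J$. Since
$(x,y+y')\in V$, it follows that $(x,fx)\in Y$. So $G-Hf$ vanishes on $W$. Using
(\ref{balance}) again, we find
\begin{displaymath}
  2h(W)=2h(U\cap V)-2h(J)\geq|\mu|+h(V)-r-2h(J)=h(Y)+\kappa.
\end{displaymath}
Hence $h(W)\geq\delta>\deg(G-Hf)$, and Lemma \ref{roots} gives $G=Hf$. Then
$H\neq0$, and $f$ is the unique solution of this linear equation. From $f$ we
obtain $U$. All steps are linear algebra over $\FF_q$ in dimensions polynomial
in $N$ and $s$.
\end{proof}

\section{Bounds}\label{bounds}

\subsection{Sphere packing bound}

We can now state the main result.

\begin{theo}\label{main}
Let $R=\OO/\pi^s\OO$, $\mu\leq(s^N)$ and $r\geq0$. Then
\begin{displaymath}
  \rho\,\gamma^3\,P(\mu,r)\leq A(\mu,r)\leq B(\mu,r)\leq P(\mu,r),
\end{displaymath}
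where
\begin{enumerate}
\item[(i)] $\rho=1$ if $R=\FF_q[t]/(t^s)$,
\item[(ii)] $\rho=(15N)^{-N^2/2}$ if $R=\ZZ_{p^s}$,
\item[(iii)] $\rho>0$ depends only on $K$ and $N$ in the remaining cases.
\end{enumerate}
\end{theo}

For the proof it remains to choose the partition $\varphi$ in (\ref{packing}).

\begin{lemma}\label{upper}
We have $B(\mu,r)\leq P(\mu,r)$.
\end{lemma}

\begin{proof}
For $\eta\leq(s^N)$ let $U_\eta=T_{\eta_1}\oplus\dots\oplus T_{\eta_N}$. Then
\begin{displaymath}
  d(U_\mu,U_\eta)=\sum_i|\mu_i-\eta_i|=\sum_j|\mu'_j-\eta'_j|.
\end{displaymath}

Case 1: $r\geq w(\mu)$. Put $\varphi'_j=N$ if $c_j>N/2$ and $\varphi'_j=0$
otherwise. Then $L_\varphi=\{U_\varphi\}$ and $d(U_\mu,U_\varphi)=w(\mu)\leq r$.
So $B(\mu,r)=1$.

Case 2: $r<w(\mu)$. By (\ref{budget}) we have $d(U_\mu,U_\nu)=r-r_0$. Hence
$S(U_\nu,r_0,\varphi)\subseteq S(U_\mu,r,\varphi)$ for every $\varphi$, and it
suffices to show that
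\begin{displaymath}
  B(\nu,r_0)\leq q^{-r_0m}|L_\nu|.
\end{displaymath}
Both sides are unchanged if $\nu$ is replaced by $(s^N)-\nu$. Since
$k=\min\{c_a,N-c_{b+1}\}$, we may therefore assume that the last nonzero column
of $\nu$, say the $i$-th, has length $k$. Let $\varphi$ arise from $\nu$ by
shortening this column to $k-r_0$.

The quotient $U_\nu/U_\nu[\pi^{i-1}]$ is a vector space of dimension $k$. The
preimage of a subspace of codimension $r_0$ has type $\varphi$ and distance
$r_0$ from $U_\nu$. So
\begin{displaymath}
  |S(U_\nu,r_0,\varphi)|\geq\gauss{k}{r_0}
  =q^{r_0(k-r_0)}\frac{[k]}{[r_0][k-r_0]}.
\end{displaymath}
With $x=\nu'_{i-1}-k$, where $\nu'_0=N$, equation (\ref{count}) gives
\begin{displaymath}
  \frac{|L_\varphi|}{|L_\nu|}
  =q^{r_0(k-r_0)-r_0m}\frac{[x][k]}{[x+r_0][k-r_0]}.
\end{displaymath}
We divide and obtain
\begin{displaymath}
  B(\nu,r_0)\leq q^{-r_0m}|L_\nu|\frac{[x][r_0]}{[x+r_0]}
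  \leq q^{-r_0m}|L_\nu|.\qedhere
\end{displaymath}
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The upper bounds are (\ref{packing}) and Lemma \ref{upper}. We may assume that
$\rho\leq1$, so for $r\geq w(\mu)$ one codeword gives the lower bound. For
$r<w(\mu)$, Theorem \ref{detcodes} and Corollary \ref{existence} give
$A(\mu,r)\geq\rho_m\gamma^3P(\mu,r)$ with $1\leq m<N$. This yields (i), (ii) and
(iii).
\end{proof}

Since $P(\mu,r)$ does not depend on $K$, we can compare different rings. For the
numerical value note that $\gamma\geq\prod_{i\geq1}(1-2^{-i})>0.288$.

\begin{cor}
Let $R$ be a finite commutative chain ring of length $s$ with residue field
$\FF_q$, and let $\mathcal C$ be a code of type $\mu$ in $R^N$ with minimum
distance at least $2r+2$. Then there is a code of type $\mu$ in
$(\FF_q[t]/(t^s))^N$ with minimum distance at least $2r+2$ and at least
$\gamma^3|\mathcal C|\geq|\mathcal C|/42$ elements.
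\end{cor}

\begin{remark}
For $R=\FF_q[t]/(t^s)$ and $r<w(\mu)$ the lower bound is attained by a code
$\mathcal C(X_0,\mathcal X_\kappa)$, so Theorem \ref{decoding} applies to it. We
have not given $X_0$ explicitly. But the size of the code is always at most
$P(\mu,r)$ and on average at least $\gamma^3P(\mu,r)$. A random $X_0$ therefore
gives at least $\gamma^3P(\mu,r)/2$ codewords with probability at least
$\gamma^3/2$.
\end{remark}

\begin{remark}
For subspaces the right order is obtained by counting only the subspaces, or
only the superspaces, at distance $r$ from the codewords. For submodules this is
not enough, and the larger family of bounds in \cite{KS} is needed. By
(\ref{alpha}), counting submodules of type $\varphi$ gives a bound of degree
$\sum_j\varphi'_j(N-c_j)$ in $q$. In Example \ref{incomparable} this degree is
at least $9$ if $|\varphi|=|\mu|-2$, and by duality the same holds for
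supermodules. The degree $8$ comes from the type $(3,3,1,1)$, which is not
comparable with $\mu$.
\end{remark}

\subsection{Diametric bound}

A set $\mathcal F\subseteq L_\mu$ has diameter at most $2r$ if and only if any
two of its elements meet in a submodule of height at least $|\mu|-r$. The sets
$S(W,r,\mu)$ with $W\in L$ are examples. In the next theorem the constant $\rho$
does not appear, so it is uniform in $N$ also for rings such as $\ZZ_4$.

\begin{theo}\label{diametric}
Let $R$ be any finite commutative chain ring, $\mu\leq(s^N)$ and $r\geq0$. Every
set $\mathcal F\subseteq L_\mu$ of diameter at most $2r$ satisfies
\begin{displaymath}
  |\mathcal F|\leq\gamma^{-3}\frac{|L_\mu|}{P(\mu,r)}
  \leq\gamma^{-3}\max_{W\in L}|S(W,r,\mu)|.
\end{displaymath}
\end{theo}

\begin{proof}
For $U\in L_\mu$ and $W\in L_\varphi$, double counting gives
$|L_\mu|\,|S(U,r,\varphi)|=|L_\varphi|\,|S(W,r,\mu)|$. So the maximum on the
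right equals $|L_\mu|/B(\mu,r)$, and the second inequality follows from Lemma
\ref{upper}.

The first inequality is trivial for $r\geq w(\mu)$. Let $r<w(\mu)$ and
$g\in\GL_N(R)$. By Theorem \ref{reduction} (i) and (ii), the set
$\{X\in\Omega\mid U(X)\in g\mathcal F\}$ is a measurable determinant anticode of
level $\kappa$. By Theorem \ref{detanticodes} its volume is at most
$q^{-m\kappa}$. Since $\GL_N(R)$ is transitive on $L_\mu$, the average of these
volumes over $g$ is $\vol(\Omega)\,|\mathcal F|/|L_\mu|$. Theorem
\ref{reduction} (iii) now gives the claim.
\end{proof}

In particular, over none of these rings can the bound
$A(\mu,r)\leq|L_\mu|/|\mathcal F|$, which holds for every nonempty set
$\mathcal F\subseteq L_\mu$ of diameter at most $2r$, improve on $B(\mu,r)$ by
more than the factor $\gamma^{-3}$.

\subsection{Constant height codes}

Finally we allow the codewords to have different types. For $0\leq l\leq sN$ let
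$A(l,r)$ be the largest size of a code in $L$ with minimum distance at least
$2r+2$ whose words have height $l$. Let $\mu^{(l)}\leq(s^N)$ be the partition of
$l$ whose $s$ column lengths differ by at most one. It has $\lfloor l/s\rfloor$
parts equal to $s$ and at most one further nonzero part.

\begin{cor}
With $\rho$ as in Theorem \ref{main} and $e=e(\mu^{(l)},r)$ we have
\begin{displaymath}
  \rho\,\gamma^3q^e\leq A(l,r)\leq\binom{N+s}{s}\gamma^{-s}q^e.
\end{displaymath}
So over $\FF_q[t]/(t^s)$ and over $\ZZ_{p^s}$ the number $A(l,r)$ equals $q^e$
up to factors which are bounded in terms of $N$ and $s$.
\end{cor}

\begin{proof}
There are $\binom{N+s}{s}$ types. By Theorem \ref{main} and (\ref{exponent}) it
suffices to show that $e(\mu,r)\leq e$ whenever $|\mu|=l$. We may assume that
$r<w(\mu)$. Consider the list which describes $e(\mu,r)$ in chapter
\ref{rounding}, and let $z>0$. If every entry is replaced by its minimum with
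$z$, then the sum of the list becomes $\sum_jg_z(\mu'_j)$, where
\begin{displaymath}
  g_z(x)=\min\{x(N-x),\,xz,\,(N-x)z\}.
\end{displaymath}
Hence $\sum_jg_z(\mu'_j)-rz\leq e(\mu,r)$. This inequality holds for every type,
and it is an equality if $z$ is the $(r+1)$-th largest entry. Choose this $z$
for $\mu$. As $g_z$ is concave, the sum $\sum_jg_z(\mu'_j)$ does not decrease
when $\mu$ is replaced by $\mu^{(l)}$. It follows that $e(\mu,r)\leq e$.
\end{proof}

\end{document}
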